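# On asymptotic optimality of memoryless sampled policies under unmeasured bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonlinear plant driven by an unmeasured bounded diffusion. It is controlled in sample-and-hold mode by a Markov policy, i.e., a fixed deterministic function of the latest state sample. We show that, as the sampling time tends to zero, such policies attain the optimal discounted cost of controllers that act continuously, have unlimited memory and measure the noise. We assume smooth data, a bounded continuous cost, non-degenerate noise, a noise gain of full column rank and a compact action set with dense interior. Small changes of the action must change the velocity, and must change its direction if the noise gain depends on the action. For the standard ergodic noise models and plants with a compact invariant set, the result extends to long-run average costs. This identifies the best limit of practical stabilization in time-averaged mean. The policies depend on the sampling time and keep an estimate of the noise in the fine digits of the state. An example shows that they can outperform all Lipschitz policies applied continuously.

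## I. Introduction

Sample-and-hold feedback describes digital controllers and gives a meaning to discontinuous policies. For deterministic plants, Clarke et al. [3] showed that it stabilizes every asymptotically controllable system. For stochastic plants, one usually designs a policy in continuous time and proves that fast sampling does little harm; see [1] and, for a recent result, [4]. To admit non-smooth control Lyapunov functions, Osinenko and Yaremenko [1] turned to systems of the class

$$
\begin{aligned}
dX_t&=f(X_t,U_t)\,dt+\sigma(X_t,U_t)Z_t\,dt,\\
dZ_t&=\zeta(Z_t)\,dt+\eta(Z_t)\,dW_t .
\end{aligned}\tag{1}
$$

Here $X_t\in\mathbb R^n$ is the state, $U_t\in\mathbb U\subset\mathbb R^m$ is the control action, $W$ is a standard $d$-dimensional Brownian motion, and $Z_t\in\mathbb R^d$ is a bounded noise [5]. The policy sees only the latest sample of $X$.

In [1] and its continuation [2], the policy is computed from a control Lyapunov function of the noiseless plant. The state then converges into a ball whose radius depends on the noise. This leaves open how small the ball can be made by any Markov policy.

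An obvious lower bound is the performance of a controller that measures $Z$. A controller with memory can approach it, because the difference of two samples reveals the noise. This underlies time-delay estimation [6], and Kryazhimskii [7] proved a related result for full-memory strategies in differential games. Without memory, one expects a gap, as is common under partial observation [8].

**Contribution.** Under assumptions (A1)–(A3) below, we show that the gap vanishes with the sampling time.

- Theorem 1 proves this for discounted costs, uniformly on compact sets of initial conditions. The noise need not be small, and no Lyapunov function is assumed.
- Theorem 2 determines the best long-run average, given a compact invariant set and an ergodicity condition on the noise.
- Theorem 3 shows that a randomized version tolerates measurement errors proportional to the sampling time, and that this order is sharp. It also gives a plant on which sampled policies do strictly better than Lipschitz policies applied continuously.

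Several ideas have precedents. Messages in low-order digits occur in decentralized control [9], the environment serves as memory in [10], and periodic switching surfaces appear in [11]. Supersolutions that are minima of smooth functions are used by Barles and Jakobsen [12]. The difficulty here is that the only available memory is the state, which the unknown noise displaces at every step.

**Notation**: $\mathcal B_r(y)$ is the closed ball of radius $r$ centered at $y$. Gradients are row vectors. "Smooth" means $C^\infty$.

**Abbreviations**: "sample-and-hold": S&H. "Almost surely": a.s.

## II. Preliminaries

Put $F(x,u,z):=f(x,u)+\sigma(x,u)z$, and write $F_p(u)$ for $p=(x,z)$. The generator of (1) is

$$
\mathcal A^uL=\nabla_xL\,F+\nabla_zL\,\zeta+\tfrac12\operatorname{tr}(\eta^\top\nabla_z^2L\,\eta).
$$

Define also

$$
\Delta(x,u,z):=\sum_{a=1}^m\left(\|F\|^2\|\partial_{u^a}F\|^2-\langle F,\partial_{u^a}F\rangle^2\right).
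$$

This is a polynomial in $z$. It is positive exactly when $F$ and some $\partial_{u^a}F$ are linearly independent.

The following assumptions hold throughout.

**(A1)** $\mathbb U$ is compact and is the closure of its interior. The maps $f,\sigma$ are smooth and grow at most linearly in $x$, uniformly on $\mathbb U$.

**(A2)** The maps $\zeta,\eta$ are smooth on a bounded open set $\mathbb D\subset\mathbb R^d$, and $\eta$ is invertible there. Started in $\mathbb D$, the noise a.s. never leaves it.

**(A3)** There is a dense subset $\mathbb U_0$ of the interior of $\mathbb U$ such that $\sigma$ has rank $d$ on $\mathbb R^n\times\mathbb U_0$, and one of the following holds:

- **(A)**, additive noise: $\sigma$ does not depend on $u$, and $\partial_uf\ne0$ on $\mathbb R^n\times\mathbb U_0$;
- **(T)**, turning: $\Delta(x,u,\cdot)\not\equiv0$ for all $(x,u)\in\mathbb R^n\times\mathbb U_0$.

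In case (A), we redefine $\Delta:=1$.

*Remark 1.* By Feller's test, (A2) holds on $(-1,1)$ for the following models from [5], with $b>0$:

- Doering–Cai–Lin: $\zeta=-az$, $\eta^2=b(1-z^2)$, $a\ge b$;
- Tsallis–Stariolo–Borland: $\zeta=-az/(1-z^2)$, $\eta^2=b$, $a\ge b$;
- Kessler–Sørensen: $\zeta=-a\tan(\pi z/2)$, $\eta^2=b$, $4a\ge\pi b$.

Vectors of independent such noises are covered too. Case (A) includes scalar plants and single-input plants with matched noise.

**Definition 1 (Controls and policies).** An *admissible control* is a $\mathbb U$-valued process, progressively measurable for the augmented filtration $\{\mathcal F_t\}$ of $W$. A *Markov policy* is a Borel map $\mu:\mathbb R^n\to\mathbb U$. In S&H mode with sampling time $\delta$, it generates the control $\mu^\delta$ given by

$$
U_t=\mu(X_{k\delta}),\qquad t\in[k\delta,(k+1)\delta).
$$

**Definition 2 (Full-information cost).** Let $c$ be bounded and continuous on $\mathbb R^n\times\mathbb U\times\mathbb D$, and let $\beta>0$. For $(X_0,Z_0)=p$, set

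$$
J(p,U):=\mathbb E\int_0^\infty\beta e^{-\beta t}c(X_t,U_t,Z_t)\,dt,\qquad v(p):=\inf_UJ(p,U),
$$

where the infimum is over all admissible controls.

We need a labeling of space in which one small parameter selects the labels of two points at once.

**Lemma 1.** *Let $\mathbb A$ be a finite alphabet and $b\ge1$. For every sufficiently small $r>0$, there is a Borel map $\lambda:\mathbb R^n\to\mathbb A$, periodic in each coordinate, with the following property. Whenever $\|y-y'\|,\|w\|,\|w'\|\in[1/b,b]$ and $a,a'\in\mathbb A$, some $t\in[0,r^{2/3}]$ satisfies*

$$
\lambda=a\ \text{ on }\mathcal B_{10r}(y+tw),\qquad \lambda=a'\ \text{ on }\mathcal B_{10r}(y'+tw').
$$

*Proof.* Divide the torus of side $r\lceil4b/r\rceil$ into cubes of side $r$, and label them independently and uniformly. Modulo the period, the quadruples $(y,y',w,w')$ have an $r$-net of size $O(r^{-4n})$. It suffices to obtain the property on this net with radius $12r$.

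Fix a point of the net and $a,a'$. Let $t$ run through the multiples of $b(25+2\sqrt n)r$ in $[0,r^{2/3}]$. For small $r$, no cube meets two of the resulting balls, and each ball meets a number of cubes bounded in terms of $n$. We thus have at least $C^{-1}r^{-1/3}$ independent trials, each succeeding with probability at least $C^{-1}$, where $C$ does not depend on $r$.

The probability that some requirement fails is $O(r^{-4n})\exp(-C^{-2}r^{-1/3})$. This is less than one for small $r$. ∎

## III. Main theorem

**Theorem 1 (Asymptotic optimality of Markov policies).** *Assume (A1)–(A3), and let $c,\beta$ be as in Definition 2. For every compact $\mathbb S\subset\mathbb R^n\times\mathbb D$ and $\varepsilon>0$, there is $\bar\delta>0$ such that, for each $\delta\le\bar\delta$, some Markov policy $\mu$ satisfies*

$$
J(p,\mu^\delta)\le v(p)+\varepsilon\qquad\text{for all }p\in\m\mathbb{S}.
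$$

The central step shows that a Markov policy can act as if it knew the noise.

**Proposition 1.** *Let $u_1,\dots,u_M\in\mathbb U_0$. Let $\mathbb K_1,\dots,\mathbb K_M$ be disjoint compact subsets of $\mathbb R^n\times\mathbb D$ with union $\mathbb K$. Suppose that $\Delta(x,u_i,z)>0$ for all $(x,z)\in\mathbb K$ and all $i$. For every $\varepsilon>0$, there are $N$ and $\bar\delta>0$ such that, for each $\delta\le\bar\delta$, some Markov policy satisfies, for all $i$,*

$$
(X_0,Z_0)\in\mathbb K_i\implies\frac1N\sum_{k=0}^{N-1}\mathbb P\big[\|U_{k\delta}-u_i\|>\varepsilon\big]\le\varepsilon .\tag{2}
$$

The idea is as follows. The rescaled state $y=x/\delta$ moves by about $F_p(u)$ per sample. The policy reads a hypothesis about $p$ from $y$. It then acts so that, if the hypothesis is true, the same hypothesis is read at the next sample.

Hypotheses accurate enough for this are too numerous to serve as the letters of Lemma 1. We therefore store each one as a *label* from a small alphabet together with an *address*, which is maintained by a separate mechanism. Still finer digits of $x$ supply a random guess of $p$. A run of correct guesses erases a hypothesis of the wrong class and installs a true one. Wrong guesses cannot remove it.

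*Proof.* The proof has four parts: the settings, the encoding, the policy and the S&H analysis.

**Settings.** Decrease $\varepsilon$ so that $\mathbb V:=\bigcup_i\mathcal B_\varepsilon(u_i)\subset\mathbb U$, and so that $\sigma$ has rank $d$ and $\partial_uF\ne0$ for $p\in\mathbb K$, $u\in\mathbb V$. There are $b\ge1$ and $\omega>0$ such that, for all $p=(x,z)$, $p'=(x',z')$ in $\mathbb K$ and $u\in\mathbb V$:

- **(S1)** $\|F_p(u)\|\le b/2$ and $\|\partial_uF_p(u)\|\le b$. For some unit vector $e$, both $\partial_uF_p(u)e$ and $\partial_uF_{p'}(u)e$ have norm at least $1/b$.
- **(S2)** If $p,p'$ lie in different sets $\mathbb K_i$ and $\|x-x'\|\le4\omega$, then $\|F_p(u)-F_{p'}(u)\|\ge1/b$.

Both follow by compactness. For (S1), two proper subspaces cannot cover $\mathbb R^m$. For (S2), the difference at $x=x'$ equals $\sigma(x,u)(z-z')\neq0$.

There are also $\gamma>0$ and a finite set $\mathcal N$ of unit vectors such that each $p=(x,z)\in\mathbb K_i$ has a direction $\nu\in\mathcal N$ with the following property.

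- **(S3)** In case (A), $\|\nu^\top\partial_uf(x',u)\|\ge\gamma$ on $\mathcal B_{3\omega}(x)\times\mathcal B_\varepsilon(u_i)$. In case (T), there are $u^\pm\in\mathcal B_{\varepsilon/2}(u_i)$ with $\pm\langle\nu,F_p(u^\pm)\rangle\ge2\gamma$.

In case (A), use the coordinate vectors and decrease $\varepsilon,\omega$ again. In case (T), take $\nu$ orthogonal to $F_p(u_i)$ but not to the range of $\partial_uF_p(u_i)$. Then $\langle\nu,F_p(\cdot)\rangle$ takes both signs near $u_i$. These signs persist near $p$, and a finite cover gives $\mathcal N$ and $\gamma$.

**Encoding.**

*Labels.* Apply Lemma 1 with the alphabet $\mathcal N\cup\{0\}$ to obtain $\lambda$. Given $y$, say that an action $u$ *sends $p$ to $a$* if $\lambda=a$ on the open ball of radius $5r$ about $y+F_p(u)$.

Use the lemma along actions $\bar u+te$, with $e$ from (S1). The Taylor remainder is $O(r^{4/3})$, so the following holds for small $r$.

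- **(L)** Let $y\in\mathbb R^n$, $\bar u\in\mathcal B_{\varepsilon/2}(u_i)$, $p\in\mathbb K$, and let $a$ be a letter. There is a ball of actions of radius $r/b$ inside $\mathcal B_{2r^{2/3}}(\bar u)$, all of which send $p$ to $a$. If $p,p'$ are as in (S2), the ball can be chosen to send $p'$ to any prescribed letter as well.

Fix such an $r\le1/10$ with $2r^{2/3}\le\varepsilon/2$ and $2br^{2/3}+2r\le\gamma$. In case (A), take $r$ so small that, for $\nu,x'$ as in (S3), the function $\langle\nu,f(x',\cdot)\rangle$ maps each ball in (L) onto an interval of length at least $P:=\gamma r/b$.

*Hypotheses.* Say that $p'=(x',z')$ *matches* $p=(x,z)$ if they lie in the same $\mathbb K_i$ and

$$
\|x-x'\|\le\omega/4,\qquad\sup_{\mathbb V}\|F_p-F_{p'}\|\le r.
$$

Choose $p_j=(x_j,z_j)\in\mathbb K_{i(j)}$, $j=1,\dots,H$, so that each point of $\mathbb K$ is matched by one of them. Call $i(j)$ the class of $j$. Let $\nu_j$, and in case (T) also $u_j^\pm$, be given by (S3).

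*Addresses.* We define a periodic map $\psi:\mathbb R\to\{1,\dots,H\}$, a margin $h\in(0,r]$ and base actions $\bar u_j(y)$.

In case (A), set $\bar u_j(y):=u_{i(j)}$. Apply Lemma 1 in dimension one, with the alphabet $\{1,\dots,H\}$, to the points $s/2\pm1/2$ and directions $\pm1$. After rescaling, this gives $\psi$ of period $P$ and $h\le r$ such that

$$
\forall s\in\mathbb R\ \ \forall j\ \ \exists t:\qquad\psi=j\ \text{ on }\mathcal B_{10h}(t)\cup\mathcal B_{10h}(s-t).\tag{3}
$$

In case (T), set $h:=r$ and let $\psi=j$ on $[4bj-2b,4bj+2b)+4bH\mathbb Z$. Let $s_j(y)\in[-2bH,2bH)$ be the residue of $\langle\nu_j,y\rangle-4bj$ modulo $4bH$. Set $\bar u_j(y):=u_j^-$ if $s_j(y)\ge0$, and $\bar u_j(y):=u_j^+$ otherwise.

In both cases, the sets

$$
D_j:=\{y:\ \lambda(y)=\nu_j,\ \psi(\langle\nu_j,y\rangle)=j\}
$$

are pairwise disjoint. Indeed, the label determines the direction, and the address then determines $j$.

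*Guesses.* Choose a finite set $\mathcal G$ of pairs $(j,q)$, where $q=(x_q,z_q)\in\mathbb K$ is matched by $p_j$. Make it so large that each $p=(x,z)\in\mathbb K_i$ has a *correct guess*, meaning one with $q\in\mathbb K_i$ and

$$
\|x-x_q\|\le\omega/8,\qquad\sup_{\mathbb V}\|F_p-F_q\|\le h/2.
$$

In case (A), also require $\|\sigma(x)z-\sigma(x_q)z_q\|\le h$. In that case, for $g=(j,q)$, let $t_g$ be given by (3) for $s=\langle\nu_j,\sigma(x_q)z_q\rangle$.

Finally, let $\Gamma:\mathbb R^n\to\mathcal G$ be given by Lemma 1 with $b=1$. Nothing so far depends on $\delta$.

**Policy.** Given $x$, put $y:=x/\delta$ and $g=(j,q):=\Gamma(x/\delta^{3/2})$. An action $u$ *keeps $l$* if it lies within $2r^{2/3}$ of $\bar u_l(y)$, sends $p_l$ to $\nu_l$ and, in case (A), satisfies

$$
\langle\nu_l,y+f(x,u)\rangle\equiv-\langle\nu_l,y\rangle\pmod P.\tag{4}
$$

The action $\mu(x)$ is chosen by three rules.

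- **(R1)** If $y\in D_l$, $\|x-x_l\|\le3\omega$ and $i(l)\ne i(j)$, keep $l$. If moreover $\|x_l-x_j\|\le4\omega$, use an action that also sends $p_j$ to $0$.
- **(R2)** If $\mathcal B_{2h}(y)\subset D_l$, $\|x-x_l\|\le2\omega$ and $i(l)=i(j)$, keep $l$.
- **(R3)** Otherwise, use an action within $2r^{2/3}$ of $\bar u_j(y)$. In case (T) with $|s_j(y)|>b$, let it send $p_j$ to $0$. In all other cases, *write $g$*: let it send $p_j$ to $\nu_j$ and, in case (A), satisfy $\langle\nu_j,y+F_q(u)\rangle\equiv t_g\pmod P$.

Such actions exist by (L) and the choice of $P$. On each of finitely many Borel sets of $x$, the requirements are closed conditions on $(x,u)$. Taking the lexicographically smallest action therefore defines a Borel map $\mu:\mathbb R^n\to\mathbb V$.

**S&H analysis.** Fix the initial point $p=(x,z)\in\mathbb K_i$ and a correct guess $g=(j,q)$. Put $N_0:=\lceil2bH/\gamma\rceil+2$. The number $N$ will be chosen below, independently of $\delta$. Set

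$$
h':=\frac{h}{2(N+N_0)},\qquad Y_k:=\frac{X_{k\delta}}\delta,\qquad\hat Y_k:=Y_{k-1}+F_q(U_{(k-1)\delta}).
$$

Fix a compact neighborhood $\mathbb K'\subset\mathbb R^n\times\mathbb D$ of $\mathbb K$ on which $\sigma$ has rank $d$ for all $u\in\mathbb V$. Let $\Omega_k$ be the event that, for all $k'\le k$, we have $(X_{k'\delta},Z_{k'\delta})\in\mathbb K'$ and

$$
\begin{gathered}
\|X_{k'\delta}-x\|\le\omega/8,\qquad\sup_{\mathbb V}\|f(X_{k'\delta},\cdot)-f(x,\cdot)\|\le h',\\
\|Y_{k'}-Y_{k'-1}-F_p(U_{(k'-1)\delta})\|\le h'\quad(k'\ge1).
\end{gathered}\tag{5}
$$

The event $\bar\Omega:=\Omega_{N+N_0}$ concerns a time interval of vanishing length. Hence $\mathbb P[\bar\Omega]\to1$ as $\delta\to0$, uniformly in $p$.

We first work on $\bar\Omega$, with steps up to $N+N_0$. There, $\|X_{k\delta}-x_j\|\le\omega/2$ and $\|Y_k-\hat Y_k\|\le h$. Also, $Y_k$ is within $2r$ of $Y_{k-1}+F_{p_j}(U_{(k-1)\delta})$. Thus, if the action at step $k-1$ sends $p_j$ to $a$, then

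$$
\lambda=a\ \text{ on }\mathcal B_{2h}(Y_k).\tag{6}
$$

In case (T), an action within $2r^{2/3}$ of $\bar u_j(Y_k)$ moves $s_j(Y_k)$ in the direction of zero by an amount in $[\gamma,b]$.

*Claim 1: once $g$ is written, $\mathcal B_{2h}(Y_k)\subset D_j$ at all later steps.*

As long as this inclusion holds, the policy keeps $j$ by (R1) or (R2), whatever the guess. The label is then correct by (6), so only the address needs checking.

In case (T), $|s_j|\le b$ at the writing step. This inequality is preserved, and $b+2h<2b$.

In case (A), put $\varphi_k:=\langle\nu_j,Y_k\rangle$ modulo $P$. Just after writing, $\varphi_k$ is within $h$ of $t_g$. Subsequently, (4) and (5) give

$$
\varphi_{k+1}\equiv\langle\nu_j,\sigma(x)z\rangle-\varphi_k
$$

up to an error $2h'$. These errors total at most $h$. So $\varphi_k$ lies alternately within $3h$ of $t_g$ and of $\langle\nu_j,\sigma(x_q)z_q\rangle-t_g$. Now (3) proves the claim.

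Call a step $k\ge1$ *safe* if $\mathcal B_h(\hat Y_k)\subset D_l$ for some $l$ with $i(l)=i$ and $\|x_l-x_j\|\le5\omega/2$. This event belongs to $\mathcal F_{(k-1)\delta}$. By Claim 1, all steps after writing $g$ are safe.

*Claim 2: at a safe step, $\|U_{k\delta}-u_i\|\le\varepsilon$.*

We have $Y_k\in D_l$ and $\|X_{k\delta}-x_l\|\le3\omega$. A guess of a class other than $i$ triggers (R1) with this $l$. A guess of class $i$ triggers (R2) or (R3). In each case, the base action is within $\varepsilon/2$ of $u_i$.

*Claim 3: if step $k$ is unsafe and the guesses at steps $k,\dots,k+N_0-1$ equal $g$, then $g$ is written at one of them.*

Rule (R2) cannot apply at step $k$, since its conditions imply safety. If (R1) applies, then $\|x_l-x_j\|\le7\omega/2$, so $p_j$ is sent to $0$. Thus either $g$ is written at once, or $\lambda(Y_{k+1})=0$.

From then on, (R3) applies and the label stays $0$ until $g$ is written. In case (A), writing is immediate. In case (T), $|s_j|$ decreases by at least $\gamma$ per step while it exceeds $b$. This proves the claim.

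*Claim 4: there is $\pi_0>0$, independent of $p$, $N$ and small $\delta$, such that on $\Omega_{k-1}$ the guess at step $k$ equals $g$ with conditional probability at least $\pi_0$, given $\mathcal F_{(k-1)\delta}$.*

Shift time so that the step starts at $0$, from $(x',z')\in\mathbb K'$, with action $u\in\mathbb V$. Let $\bar x$ be the state that would be reached at time $\delta$ if the noise stayed at $z'$.

On $[0,\delta]$, we have $Z_t-z'=\eta(z')W_t+o(\sqrt\delta)$ in probability, uniformly in $z'$. Grönwall's inequality gives

$$
\delta^{-3/2}(X_\delta-\bar x)=\sigma(x',u)\eta(z')\xi+o(1),\qquad\xi:=\delta^{-3/2}\int_0^\delta W_t\,dt,
$$

again uniformly in probability. The vector $\xi$ is centered Gaussian with covariance $I/3$. The singular values of $\sigma\eta$ are bounded above and away from zero.

Apply the property of $\Gamma$ at $\bar x/\delta^{3/2}$, in a unit direction from the range of $\sigma\eta$. It gives a ball of fixed radius on which $\Gamma=g$, whose center lies along that direction within distance one. The Gaussian term hits the concentric ball of half the radius with probability bounded below. This proves the claim.

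Now let $A_k$ be the event that $\Omega_{k-1}$ holds and step $k$ is unsafe. Let $A_k'\subset A_k$ be the event that, in addition, the guesses at steps $k,\dots,k+N_0-1$ equal $g$. By Claim 4,

$$
\mathbb P[A_k']\ge\pi_0^{N_0}\,\mathbb P[A_k]-o(1).
$$

By Claims 1 and 3, at most $N_0$ of $A_1',\dots,A_{N-1}'$ occur on $\bar\Omega$. Together with Claim 2, this yields

$$
\sum_{k=0}^{N-1}\mathbb P\big[\|U_{k\delta}-u_i\|>\varepsilon\big]\le1+N_0\pi_0^{-N_0}+o(1)
$$

as $\delta\to0$, for fixed $N$. Choose $N\ge(2+N_0\pi_0^{-N_0})/\varepsilon$, and then $\bar\delta$. ∎

It remains to find sets $\mathbb K_i$ and actions $u_i$ that are nearly optimal. Normalize the cost so that $0\le c\le1$, and fix $\mathbb S,\varepsilon$ as in Theorem 1. Choose $T$ with $e^{-\beta T}\le\varepsilon$.

For a compact neighborhood $\mathbb S'\subset\mathbb R^n\times\mathbb D$ of $\mathbb S$, let $\tau$ be the minimum of $T$ and the exit time from its interior. Take $\mathbb S'$ so large that $\mathbb P[\tau<T]\le\varepsilon$ for all controls and all $p\in\mathbb S$. This is possible because $X$ is uniformly bounded on $[0,T]$, while the law of $Z$ on $C([0,T];\mathbb D)$ depends continuously on $Z_0$. Then

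$$
\mathbb E\,e^{-\beta\tau}\le2\varepsilon.\tag{7}
$$

**Lemma 2.** *There are $u_1,\dots,u_M\in\mathbb U_0$ and polynomials $L_1,\dots,L_M$ in $(x,z)$ such that, with $L:=\min_iL_i$:*

1. *$L\ge-\varepsilon$ on $\mathbb S'$, and $L\le v+5\varepsilon$ on $\mathbb S$;*
2. *$\mathcal A^{u_i}L_i+\beta\big(c(x,u_i,z)-L_i\big)\le\beta\varepsilon$ on $\mathbb S'\cap\{L_i=L\}$;*
3. *$(L_i-L_l)(x,\cdot)\not\equiv0$ for all $x$ and $i\ne l$.*

*Proof.* Multiply $F,c$ by a smooth cutoff in $(x,z)$, and $\zeta,\eta$ by one in $z$, leaving the data unchanged near $\mathbb S'$. The modified system lives on $\mathbb R^{n+d}$ and has smooth, compactly supported coefficients. By (7), its optimal cost satisfies $\tilde v\le v+2\varepsilon$ on $\mathbb S$.

Its cost is continuous in the initial point, uniformly over controls. By Grönwall's inequality, it is also continuous under convergence of controls in measure, uniformly in the initial point. On bounded intervals, every admissible control is a limit in measure of adapted step controls with finitely many values in $\mathbb U_0$ [13, Sec. 3.2].

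By compactness, there are thus finitely many step controls such that, at each $p\in\mathbb S$, one of them costs at most $\tilde v(p)+\varepsilon$. Let $u_1,\dots,u_M$ be their values, and let $c_i$ be the modified running cost of $u_i$.

For $\varkappa>0$, put

$$
R_i\phi(p):=\mathbb E\int_0^\infty e^{-(\beta+\varkappa)t}\phi(X_t,Z_t)\,dt,
$$

where the modified system runs with the constant action $u_i$. By contraction, the equation

$$
V=\min_iR_i(\beta c_i+\varkappa V)
$$

has a bounded, uniformly continuous solution $V\ge0$.

Consider controls with values in $\{u_i\}$ that switch only at the ticks of an independent Poisson clock of rate $\varkappa$. Iterating the equation shows that $V$ does not exceed the cost of any such control. Postponing the switches of our step controls to the next tick changes them little in measure when $\varkappa$ is large. Hence $V\le v+4\varepsilon$ on $\mathbb S$ for large $\varkappa$.

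A diffusion with smooth, compactly supported coefficients has a semigroup of norm at most $Ce^{Ct}$ on $C_b^2$, and the backward equation holds for such data [13, Ch. 2]. For large $\varkappa$, therefore, $R_i$ preserves $C_b^2$ and $(\beta+\varkappa-\mathcal A^{u_i})R_i\phi=\phi$ on $\mathbb S'$.

Fix such a $\varkappa$. Choose $\phi_i\in C_b^2$ uniformly within $\theta$ of $\beta c_i+\varkappa V$, and put $\tilde L_i:=R_i\phi_i$. Then $\min_l\tilde L_l$ is within $\theta/(\beta+\varkappa)$ of $V$. On $\mathbb S'$,

$$
\mathcal A^{u_i}\tilde L_i+\beta(c_i-\tilde L_i)=\varkappa\tilde L_i+\beta c_i-\phi_i\le\varkappa\big(\tilde L_i-\min_l\tilde L_l\big)+2\theta .
$$

With $3\theta$ in place of $2\theta$, this inequality survives sufficiently small $C^2$ perturbations on $\mathbb S'$. Take $\theta$ small and approximate the $\tilde L_i$ by polynomials. Finally, add to them distinct small multiples of a common power of the first noise coordinate, higher than all their degrees. This secures item 3 and preserves items 1 and 2. ∎

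The next lemma shows that the noise prevents trajectories from lingering near the switching surfaces.

**Lemma 3.** *Let $G(x,z)$ be a polynomial in $z$ with coefficients smooth in $x$, and let $G(x,\cdot)\not\equiv0$ for all $x$. Uniformly over controls and initial points in $\mathbb S$,*

$$
\lim_{\theta\to0}\mathbb E\int_0^\tau\mathbf 1\{|G(X_t,Z_t)|\le\theta\}\,dt=0 .
$$

*Proof.* Take a convex $\chi\in C^2(\mathbb R)$ with $|\chi'|\le2\theta$ and $\chi''\ge1$ on $[-\theta,\theta]$. For smooth $\phi$, apply Itô's formula to $\chi(\phi(X_t,Z_t))$. Since $\eta$ is invertible,

$$
\mathbb E\int_0^\tau\mathbf 1\{|\phi|\le\theta\}\,\|\nabla_z\phi\|^2dt\le C_\phi\theta .
$$

So the expected time in $\{|\phi|\le\theta,\ \|\nabla_z\phi\|>\theta^{1/3}\}$ is at most $C_\phi\theta^{1/3}$.

Let $k_0$ be the degree of $G$. For $k<k_0$, apply this bound to each $z$-derivative of $G$ of order $k$, with $\theta^{3^{-k}}$ in place of $\theta$. Outside the resulting sets, $|G|\le\theta<1$ forces all $z$-derivatives of $G$ to be at most $\theta^{3^{-k_0}}$ in absolute value. For small $\theta$, this is impossible on the compact set $\mathbb S'$. ∎

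*Proof of Theorem 1.* Take $u_i,L_i$ from Lemma 2. By (A3), Lemma 3 applies to

$$
G:=\prod_i\Delta(x,u_i,z)\prod_{i<l}(L_i-L_l).
$$

In particular, the index $i_t$ minimizing $L_i(X_t,Z_t)$ is a.s. unique for almost all $t<\tau$.

Fix $\varepsilon'>0$. Choose $\theta>0$ so that the expected time spent in $\{|G|\le2\theta\}$ before $\tau$ is at most $\varepsilon'$ for all controls. The sets

$$
\mathbb K_i:=\mathbb S'\cap\{|G|\ge\theta\}\cap\{L_i=L\}
$$

satisfy the hypotheses of Proposition 1. Take its $N$ and $\mu$ for the accuracy $\varepsilon'$.

Divide time into blocks of length $N\delta$, and consider those starting before $\tau$. The following statements hold with conditional probability tending to one, uniformly as $\delta\to0$:

- in a block starting in $\mathbb K_i$, the unique minimizing index remains $i$;
- in a block starting in $\{|G|<\theta\}$, the inequality $|G|\le2\theta$ persists.

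Apply (2) to the blocks of the first kind, using the Markov property of the sampled pair $(X,Z)$. This gives

$$
\mathbb E\int_0^\tau\mathbf 1\{\|U_t-u_{i_t}\|>\varepsilon'\}\,dt\le(T+1)\varepsilon'+o(1).\tag{8}
$$

The functions $\Phi_i(x,u,z):=\mathcal A^uL_i+\beta(c-L_i)$ are bounded and uniformly continuous for $(x,z)\in\mathbb S'$, $u\in\mathbb U$. They do not depend on $\varepsilon'$. By (8) and Lemma 2, choosing first $\varepsilon'$ and then $\bar\delta$ small yields

$$
\mathbb E\int_0^\tau e^{-\beta t}\Phi_{i_t}(X_t,U_t,Z_t)\,dt\le3\varepsilon .
$$

Apply Itô's formula, with the discount factor, to $-\vartheta\log\sum_ie^{-L_i/\vartheta}$. This is concave in $(L_1,\dots,L_M)$, so the additional second-order term is nonpositive. Letting $\vartheta\to0$, we obtain

$$
\mathbb E\int_0^\tau\beta e^{-\beta t}c\,dt\le L(p)-\mathbb E\big[e^{-\beta\tau}L(X_\tau,Z_\tau)\big]+3\varepsilon\le v(p)+9\varepsilon .
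$$

By (7), the cost after $\tau$ is at most $2\varepsilon$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## IV. Generalizations and applications

We turn to the best limit of practical stabilization, under one more assumption.

**(A4)** A compact set $\mathbb X\subset\mathbb R^n$ is forward invariant under all admissible controls. For each $\varepsilon>0$, there is a compact $\mathbb D_0\subset\mathbb D$ such that, for all compact $K\subset\mathbb D$,

$$
\limsup_{t\to\infty}\sup_{Z_0\in K}\mathbb P[Z_t\notin\mathbb D_0]<\varepsilon .
$$

The noise condition holds for the models of Remark 1. They are ergodic, and the comparison theorem gives uniformity on compact intervals.

Set

$$
\bar J(p,U):=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tc(X_t,U_t,Z_t)\,dt,
$$

$$
\rho^*:=\sup_p\inf_U\bar J(p,U),\qquad\rho_\delta:=\inf_\mu\sup_p\bar J(p,\mu^\delta),
$$

where $p$ ranges over $\mathbb X\times\mathbb D$. If $c=\|x\|$ on $\mathbb X$, then $\rho_\delta$ is the best limit of Markov policies in time-averaged mean.

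**Theorem 2 (The best limit).** *Under (A1)–(A4), for every bounded continuous cost, $\lim_{\delta\to0}\rho_\delta=\rho^*$.*

*Proof.* Clearly $\rho_\delta\ge\rho^*$. Normalize $0\le c\le1$, fix $\varepsilon>0$, and put $\mathbb S:=\mathbb X\times\mathbb D_0$.

Each $p\in\mathbb S$ has a control and a horizon $T_p\ge1$ on which the expected average cost is less than $\rho^*+\varepsilon$. The same control and horizon work near $p$. So finitely many of them serve all of $\mathbb S$; let $\bar T$ be the largest horizon.

Run these controls in successive stages. If a stage ends outside $\mathbb S$, use any action until $Z$ returns to $\mathbb D_0$. Conditioning at the start of each stage gives, uniformly on $\mathbb S$,

$$
\mathbb E\int_0^Tc\,dt\le(\rho^*+\varepsilon)(T+\bar T)+\int_0^T\mathbb P[Z_t\notin\mathbb D_0]\,dt\le(\rho^*+2\varepsilon)T+C .
$$

Integration against $\beta^2e^{-\beta T}dT$ yields $v\le\rho^*+2\varepsilon+C\beta$ on $\mathbb S$. Fix $\beta$ with $C\beta\le\varepsilon$, and take $\mu$ from Theorem 1.

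Start anywhere in $\mathbb X\times\mathbb D$, and let $\bar c(t)$ be the expected running cost under $\mu^\delta$. The Markov property and (A4) imply, for all large $k$,

$$
\int_0^\infty\beta e^{-\beta s}\,\bar c(k\delta+s)\,ds\le\rho^*+5\varepsilon .\tag{9}
$$

Average over $k$, using

$$
\sum_{k\delta\le t}\delta\beta e^{-\beta(t-k\delta)}\ge e^{-\beta\delta}(1-e^{-\beta t}).
$$

It follows that $\rho_\delta\le e^{\beta\delta}(\rho^*+5\varepsilon)$ for all small $\delta$. ∎

A Lyapunov function gives a bound without time averaging. The action realizing its decay may depend on the noise.

**Corollary 1.** *Assume (A1)–(A4). Let $L\in C^2(\mathbb R^n\times\mathbb D)$, with $L$ and $\mathcal A^uL$ bounded on $\mathbb X\times\mathbb D$ uniformly in $u$. Suppose that, on this set,*

$$
\min_{u\in\mathbb U}\mathcal A^uL\le-\alpha L+\bar\Sigma,\qquad\alpha>0 .
$$

*For every $\varepsilon>0$ and every sufficiently small $\delta$, some Markov policy in S&H mode gives, from all initial points in $\mathbb X\times\mathbb D$,*

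$$
\limsup_{t\to\infty}\mathbb E\,L(X_t,Z_t)\le\bar\Sigma/\alpha+\varepsilon .
$$

*Proof.* Take $\beta=1$ and $c:=(\mathcal A^uL+\alpha L-\bar\Sigma)^+$, truncated at its supremum over $\mathbb X\times\mathbb U\times\mathbb D$. Resetting the action to a minimizer on a fine time grid shows that $v=0$ on $\mathbb X\times\mathbb D$.

As in (9), Theorem 1 then makes $\limsup_t\int_t^{t+1}\bar c(s)\,ds$ arbitrarily small. Dynkin's formula gives $\frac d{dt}\mathbb EL\le-\alpha\,\mathbb EL+\bar\Sigma+\bar c(t)$. Integrating proves the claim. ∎

*Example 1.* Consider the planar system

$$
\dot x=\frac{1-\|x\|^2}{1+\|x\|^2}\,x+zu,\qquad\|u\|\le1,
$$

with a scalar noise from Remark 1. The origin is unstable, and the control gain is unmeasured and keeps changing sign. The noiseless plant is unaffected by the control, so it has no control Lyapunov function and the designs of [1], [2] do not apply.

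Case (T) holds for $u\ne0$, since the coefficient of $z^4$ in $\Delta$ is $\|u\|^2$. The disc $\mathbb X=\mathcal B_2(0)$ is invariant.

With full information, the action $u=-\operatorname{sign}(z)\,x/\|x\|$ gives $\frac d{dt}\|x\|\le0.4-|z|$. An interval of length $20$ on which $Z\ge1/2$ occurs a.s., and by its end the origin is reached. The action $u=0$ then keeps the state there. Hence $\rho^*=0$ for $c=\|x\|$, and Theorem 2 gives $\rho_\delta\to0$.

Finally, we consider robustness. A *randomized Markov policy* applies $\mu(X_{k\delta}+e_k,\xi_k)$, where the $\xi_k$ are fresh independent uniform variables. The measurement errors $e_k$ may depend arbitrarily on the past.

**Theorem 3 (Measurement errors and the role of sampling).**

1. *Under the hypotheses of Theorem 1, there is $c_1>0$, independent of $\delta$, such that its conclusion holds for a randomized Markov policy under all errors with $\|e_k\|\le c_1\delta$. The constant depends on the data, $\mathbb S$ and $\varepsilon$.*
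2. *Consider $\dot x_1=u+z$, $\dot x_2=1$, with $\mathbb U=[-2,2]$, $c=|u+2z|$ and a scalar noise from Remark 1. Then (A1)–(A3) hold and $v=0$. Let $\mathbb S$ consist of the two points $x=0$, $z=\pm1/2$. There is $c_0>0$ such that the worst cost on $\mathbb S$ is at least $c_0$:*
   - *for every locally Lipschitz Markov policy applied in continuous time;*
   - *for every $\delta$ and every randomized Markov policy, under suitable errors with $\|e_k\|\le4\delta$.*

*Proof.* For item 1, draw the guess in Proposition 1 uniformly from $\mathcal G$, so that Claim 4 holds with $\pi_0=1/|\mathcal G|$. Use the measured states in place of $X_{k\delta}$ throughout the S&H analysis. With $c_1:=h'/4$, the inequalities (5) still hold with probability tending to one. Thus (2) holds conditionally on the past at the start of each block. The rest of the proof of Theorem 1 is unchanged.

For item 2, the control $U=-2Z$ has zero cost. Run two copies of the loop, from $Z_0=-1/2$ and $Z_0'=1/2$, with the same $W$ and the same $\xi_k$. Then $Z\le Z'$. Let $Q_t$ be the first coordinate of $X_t'-X_t$.

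For a locally Lipschitz policy applied continuously, the scalar comparison principle gives $Q\ge0$.

In the sampled case, measure the first copy exactly. Whenever $Q_{k\delta}\le4\delta$, report its state to the second copy too. Both then apply the same action, and $Q$ does not decrease during that step. At all other steps, use no error; then $Q$ decreases by at most $4\delta$. By induction, $Q\ge0$ and the errors are at most $4\delta$.

In both cases,

$$
\dot Q=(U'+2Z')-(U+2Z)-(Z'-Z).
$$

Since $Q_0=0$ and $Q\ge0$, the integral of $\dot Q$ against $\beta e^{-\beta t}dt$ is nonnegative. The sum of the two costs is therefore at least

$$
2c_0:=\mathbb E\int_0^\infty\beta e^{-\beta t}(Z_t'-Z_t)\,dt>0 .\qquad∎
$$

*Remark 2.* Theorems 1 and 2 establish what Markov policies can achieve in principle. The proof waits for a long run of correct guesses, so the sampling times it requires are far too small for practice. We obtain no rate of convergence. We also do not cover action-dependent noise gains when (T) fails, as in the scalar plant $\dot x=x+zu$. Theorem 1 does cover this plant if the policy may read a clock: appending $\dot x_0=1$ reduces (T) to $\partial_uF(x,u,\cdot)\not\equiv0$.

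## References

[1] P. Osinenko and G. Yaremenko, "On stochastic stabilization of sampled systems," arXiv:2105.07152, 2021.

[2] P. Osinenko, G. Yaremenko, and G. Malaniya, "On stochastic stabilization via non-smooth control Lyapunov functions," arXiv:2205.13409, 2022.

[3] F. Clarke, Y. Ledyaev, E. Sontag, and A. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, no. 10, pp. 1394–1407, 1997.

[4] K. Sun, Y. Wang, S. Zhou, W. Lin, and X. Mao, "High-probability sampled-data stabilization of general nonlinear stochastic systems," arXiv:2609.27345, 2026.

[5] D. Domingo, A. d'Onofrio, and F. Flandoli, "Properties of bounded stochastic processes employed in biophysics," *Stochastic Analysis and Appl.*, vol. 38, no. 2, pp. 277–306, 2020.

[6] K. Youcef-Toumi and O. Ito, "A time delay controller for systems with unknown dynamics," *J. Dyn. Syst. Meas. Control*, vol. 112, 1990.

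[7] A. V. Kryazhimskii, "The problem of optimization of the ensured result: unimprovability of full-memory strategies," in *Constantin Carathéodory: An International Tribute*. World Scientific, 1991.

[8] S. Singh, T. Jaakkola, and M. Jordan, "Learning without state-estimation in partially observable Markovian decision processes," in *Proc. ICML*, 1994.

[9] N. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, vol. 19, no. 2, 1974.

[10] L. Peshkin, N. Meuleau, and L. Kaelbling, "Learning policies with external memory," in *Proc. ICML*, 1999.

[11] S. Drakunov, "Sliding mode control of the systems with uncertain direction of control vector," in *Proc. IEEE CDC*, 1993.

[12] G. Barles and E. R. Jakobsen, "Error bounds for monotone approximation schemes for parabolic Hamilton–Jacobi–Bellman equations," *Math. Comp.*, vol. 76, pp. 1861–1893, 2007.

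[13] N. V. Krylov, *Controlled Diffusion Processes*. Springer, 1980.
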